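# Minimax-Optimal Bandit Learning with Imprecise Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In an imprecise linear bandit, a hypothesis imposes $m$ linear constraints on the outcome distribution of each arm, and an adaptive adversary may use any distribution that satisfies them. The best known regret bound is $\tilde O((R/S)\,d\sqrt{mT})$, where $d$ is the dimension of the hypotheses and $R,S$ are condition numbers. No matching lower bound was known. In this paper, we determine the minimax regret up to a factor of $\sqrt{\log T}$. We recast the problem as a bandit with imperfect context and propose $\mathsf{MaxMinIV}$ (Maximize Minimum reward with Instrumental Variables). Its regret is $O((R/S)\,d\sqrt{T\log T})$ for any number of constraints, even when the arm set changes adversarially. We then prove a lower bound of $\Omega(\min\{T,(R/S)\,d\sqrt T\})$, jointly in all parameters, using one constraint, five outcomes and a stationary adversary. Finally, we show that the factor $\sqrt{\log T}$ is necessary when the condition numbers are constant.

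## 1 Introduction

Stochastic bandit models assign one outcome distribution to each arm. Often only part of a system can be described so precisely. In datacenter selection, for example, the expected number of completed jobs may equal an unknown service rate times the expected busy time, while the workload follows no statistical law. Such knowledge restricts the outcome distribution to a set.

Kosoy (2024) formalized this situation as the *imprecise linear bandit*. An unknown vector in $\mathbb R^d$ specifies $m$ linear constraints on the outcome of each arm, and the agent competes with the largest reward that these constraints guarantee. The model contains stochastic linear bandits and zero-sum games with bandit feedback. For finite outcome sets, Kosoy obtained regret $\tilde O((R/S)d^2\sqrt{mT})$, and Appel and Kosoy (2025) reduced $d^2$ to $d$.

Two gaps remain. First, $m$ can be almost as large as the number of outcomes, even when $d$ is small, and it was unknown whether the regret must grow with $m$. Second, the existing lower bounds do not show whether the product $dR/S$ is the right coefficient of $\sqrt T$.

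We close both gaps, with an argument that resembles an idea of Yang and Ren (2021). Their $\mathsf{MaxMinUCB}$ algorithm must act before it sees the true context. It maximizes the smallest optimistic reward over a region containing that context, and its analysis charges estimation error *only at the context revealed afterwards*. The rest of the region never has to be learned.

We show that an imprecise linear bandit has the same form, with the outcome as the revealed context and a Lagrange multiplier as part of the arm. Each round is then charged a single scalar, whatever the value of $m$. The new difficulty is that the reward noise is a function of the revealed context, which invalidates ridge regression. We replace it with a multiplicative update whose coefficients are fixed before the outcome is drawn.

Lastly, we construct two hard instances. One shows that the product $dR/S$ is necessary. The other shows that the logarithm in our upper bound cannot be removed in general.

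## 2 Related Work

**Imprecise bandits.** Kosoy (2024) introduced the model, its condition numbers and an optimistic max-min algorithm. That paper also gives examples showing that $R$ and $S$ cannot be dropped from the bound altogether. The lower bound $\Omega(d\sqrt T)$ is inherited from stochastic linear bandits (Dani, Hayes, and Kakade 2008). The closest work is by Appel and Kosoy (2025), who combine a decision-estimation coefficient with a betting estimator of the outcome distribution. Our update can also be read as a bet on each hypothesis, but it does not estimate that distribution.

**Imperfect context and unknown games.** Max-min optimism with a move revealed afterwards is used by Yang and Ren (2021) and, for matrix games, by O'Donoghue, Lattimore, and Osband (2021). Instance-dependent bounds for games appear in Ito et al. (2026) and Zhang (2026). These works assume that the reward noise is centered given the revealed context or opposing action. Guo, Xu, and Murphy (2024) allow measurement error in the context when its variance is known or estimated. Our model supplies neither assumption.

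**Techniques.** Multiplicative weights with an inverse second-moment matrix and a leverage bonus were used for adversarial linear bandits by Bartlett et al. (2008). Their weights are on arms, whereas ours are on hypotheses, as in the optimistic posterior of Zhang (2022). Our first lower bound controls mutual information through a log-Sobolev inequality, as in Aras et al. (2019). The second adapts the multiscale construction of Li, Wang, and Zhou (2019), with the adversary's outcomes replacing their changing arm sets.

## 3 Problem Formulation

Let $\mathcal A$ be a compact metric space of arms. Outcomes lie in a compact convex set $\mathcal D$ that spans a finite-dimensional space $\mathcal Y$. We assume that a linear functional $\omega$ equals $1$ on $\mathcal D$, and we give $\mathcal Y$ the norm whose unit ball is $\mathrm{conv}(\mathcal D\cup-\mathcal D)$. The known reward $r:\mathcal A\times\mathcal D\to[0,1]$ is continuous, and it is convex and $1$-Lipschitz in the outcome.

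A finite outcome set is a special case. There $\mathcal D$ is the probability simplex, the norm is $\ell_1$, and realized outcomes are vertices.

### 3.1 Outcome Imprecision

The agent knows a compact hypothesis set $\mathcal H\subset\mathbb R^d$ and a continuous map $F:\mathcal A\times\mathbb R^d\times\mathcal Y\to\mathbb R^m$, bilinear in its last two arguments. For $\theta\in\mathcal H$, the admissible mean outcomes and the worst-case reward of arm $a$ are
$$K_\theta(a)=\{y\in\mathcal D:F(a,\theta,y)=0\},\qquad v_\theta(a)=\min_{y\in K_\theta(a)}r(a,y).$$
Each $K_\theta(a)$ is assumed nonempty, and each map $F(a,\theta,\cdot)$ is assumed onto.

At round $t$, the agent receives a nonempty closed set $\mathcal A_t\subseteq\mathcal A$ and selects $a_t\in\mathcal A_t$. Knowing the history and $a_t$, the adversary draws $y_t\in\mathcal D$ from any distribution with mean in $K_{\theta^*}(a_t)$, where $\theta^*\in\mathcal H$ is unknown. The agent then observes $y_t$. Its regret is
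$$\mathrm{Reg}_T=\sum_{t=1}^T\big[V_t(\theta^*)-r(a_t,y_t)\big],\qquad V_t(\theta)=\max_{a\in\mathcal A_t}v_\theta(a).$$
The earlier bounds, and our lower bounds, have $\mathcal A_t=\mathcal A$. Our upper bound lets the adversary choose $\mathcal A_t$ adaptively.

### 3.2 Condition Numbers

We restate the parameters of Kosoy (2024) in our notation. Measure a constraint violation $w\in\mathbb R^m$ by
$$\|w\|=\sup_{a\in\mathcal A,\,\theta\in\mathcal H}\ \min\{\|y\|:y\in\mathcal Y,\ F(a,\theta,y)=w\},$$
which is assumed finite. For $z\in\mathbb R^d$, define the seminorm $\|z\|=\sup_{a,\|y\|\le1}\|F(a,z,y)\|$.

**Definition 1.** An instance is *$(R,S)$-conditioned*, for $R\ge1$ and $0<S\le1$, if the following hold for all $a\in\mathcal A$ and $\theta\in\mathcal H$. First, $\|\theta\|\le R$. Second, every $p\in\mathcal Y$ with $\omega(p)=1$ and $F(a,\theta,p)=0$ satisfies
$$\mathrm{dist}(p,K_\theta(a))\le \mathrm{dist}(p,\mathcal D)/S.$$

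Thus $S$ is a lower bound on the sine of the angle at which the constraints meet $\mathcal D$. Throughout, $L=4/S$ and $\kappa=LR$, and logarithms are natural.

## 4 Robustness Objective

The hypothesis determines the *set* over which the reward is minimized. The next lemma moves it into the *function* being minimized. For a linear functional $\lambda$ on $\mathbb R^m$, define
$$f_\theta\big(y,(a,\lambda)\big)=r(a,y)+\lambda\big(F(a,\theta,y)\big).$$

**Lemma 1.** *For every $a\in\mathcal A$ and $\theta\in\mathcal H$,*
$$v_\theta(a)=\max_{\|\lambda\|_*\le L}\ \min_{y\in\mathcal D}f_\theta\big(y,(a,\lambda)\big).\tag{1}$$
*Moreover, $v_\theta$ is continuous, and $|v_\theta(a)-v_{\theta'}(a)|\le L\|\theta-\theta'\|$ for all $\theta'\in\mathcal H$.*

Eqn. (1) is the worst-case reward objective of Yang and Ren (2021), which they call Type-I robustness. The arm is $(a,\lambda)$, the context is $y$, the defense region is $\mathcal D$, and the reward function is affine in $\theta$. The feedback also has their form:
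$$r(a_t,y_t)=f_{\theta^*}\big(y_t,(a_t,\lambda_t)\big)+n_t,\qquad n_t=-\lambda_t\big(F(a_t,\theta^*,y_t)\big).$$

The noise $n_t$ is bounded by $\kappa$ and has mean zero given the past. It need not have mean zero given $y_t$, so using the revealed context as a regressor introduces bias. We instead multiply each residual by a quantity chosen before $y_t$ is drawn, which serves as an instrumental variable.

## 5 Robust Bandit Arm Selection

This section presents the algorithm and the two lower bounds. All proofs are in the appendix.

### 5.1 $\mathsf{MaxMinIV}$: Maximize Minimum Reward with Instrumental Variables

#### Algorithm

Fix $\rho\ge0$ and a set $\mathcal H'\subseteq\mathcal H$ of $N$ hypotheses such that each point of $\mathcal H$ is within $\rho R$ of $\mathcal H'$. The algorithm maintains a distribution $p_t$ on $\mathcal H'$. Define
$$\Sigma_t=\sum_{\theta\in\mathcal H'}p_t(\theta)\,\theta\theta^\top,\qquad \ell_t(\theta)=\theta^\top\Sigma_t^{+}\theta,$$
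where $\Sigma_t^+$ is the pseudo-inverse. The leverage $\ell_t(\theta)$ acts as a soft confidence constraint. Ties are broken by a fixed measurable rule.

> **Algorithm 1: $\mathsf{MaxMinIV}$**
>
> **Require:** the set $\mathcal H'$ and a step size $\eta>0$. Let $p_1$ be uniform.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$. Choose $(a_t,\theta_t)\in\mathcal A_t\times\mathcal H'$ to maximize $v_\theta(a)-\kappa\eta\,\ell_t(\theta)$.
> 2. Let $\lambda_t$ attain Eqn. (1) for $(a_t,\theta_t)$. Set the instrument $w_t(\theta)=\eta\,\theta^\top\Sigma_t^+\theta_t$.
> 3. Play $a_t$ and observe $y_t$. Set the residual $\xi_t(\theta)=\lambda_t(F(a_t,\theta,y_t))/\kappa$.
> 4. Set $p_{t+1}(\theta)=p_t(\theta)M_t(\theta)/Z_t$, where $Z_t$ is the normalizer and
> $$M_t(\theta)=1-w_t(\theta)\xi_t(\theta)+w_t(\theta)^2+2\eta^2\ell_t(\theta).$$

The residual is linear in $\theta$ and lies in $[-1,1]$ on $\mathcal H$. Hence $M_t(\theta)\ge3/4$, and all weights stay positive.

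#### Analysis

As in the analysis of $\mathsf{MaxMinUCB}$, we bound the minimum over the defense region by the value at the revealed context. By Eqn. (1), this gives
$$v_{\theta_t}(a_t)-r(a_t,y_t)\le\kappa\,\xi_t(\theta_t).\tag{2}$$
The instrument is designed so that the same residual controls the change in total weight.

**Lemma 2.** *At every round, $\min_{\theta\in\mathcal H'}\ell_t(\theta)\le d$ and*
$$\log Z_t\le-\eta\,\xi_t(\theta_t)+\eta^2\ell_t(\theta_t)+2\eta^2d.$$

The next lemma takes the place of the concentration bound for ridge regression.

**Lemma 3.** *Fix $\theta^\circ\in\mathcal H'$ with $\|\theta^\circ-\theta^*\|\le\rho R$. With probability at least $1-\delta$,*
$$\sum_{t=1}^T\log\big(1+2\eta^2\ell_t(\theta^\circ)\big)\le\sum_{t=1}^T\log Z_t+\log\frac N\delta+\frac{\rho T}2.$$

When these bounds are combined, the normalizers and the leverage terms cancel.

**Theorem 4.** *Let $\delta\in(0,1)$, $\Gamma=\log(N/\delta)+\rho T$ and $\eta=\sqrt{\Gamma/(2dT)}$. On every $(R,S)$-conditioned instance and against every adversary, with probability at least $1-\delta$, $\mathsf{MaxMinIV}$ satisfies*
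$$\mathrm{Reg}_T\le12\,\frac RS\sqrt{dT\,\Gamma}.$$

**Corollary 4.1.** *If $\mathcal H$ is finite, then with probability at least $1-\delta$ the regret is at most $12(R/S)\sqrt{dT\log(|\mathcal H|/\delta)}$. For arbitrary $\mathcal H$ and $T\ge2$, a suitable choice of $\mathcal H'$ gives*
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac RS\,d\sqrt{T\log T}\Big),$$
*where the implied constant is absolute.*

**Remark 1.** Neither $m$ nor the dimension of the outcome space appears in these bounds. Corollary 4.1 therefore removes the factor $\sqrt m$ from the bound of Appel and Kosoy (2025). As in that work, the guarantee is statistical: the set $\mathcal H'$ can be exponentially large in $d$.

### 5.2 Lower Bounds

#### Instance

Let arms $a$ and parameters $u$ range over the unit sphere in $\mathbb R^{d-1}$, with $\theta=(1,u)$. An outcome consists of a reward bit $b\in\{0,1\}$ and a signal $s\in\{\pm1\}$. Apart from one auxiliary outcome, the constraint is
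$$\mathbb E\,b=\tfrac12-k\big(1-\langle a,u\rangle\big)\,\mathbb E\,s,\qquad k=\frac R{16S}.\tag{3}$$

Arm $u$ guarantees reward $1/2$. Outside a small cap around $u$, the adversary can hold the mean reward at $1/2-\varepsilon$, so rewards carry no information there. It pays for this with a bias in $s$, which is only of order $\varepsilon/k$ on most arms. Locating $u$ from that bias takes on the order of $d^2k^2/\varepsilon^2$ rounds.

#### Analysis

**Theorem 5.** *For all $d\ge8$, $R\ge1$ and $0<S\le1/4$, there is an $(R,S)$-conditioned instance with $m=1$ and five outcomes that has the following property. For every $T$ and every algorithm, some hypothesis and some stationary adversary force*
$$\mathbb E\,\mathrm{Reg}_T\ge2^{-16}\min\Big\{T,\ \frac RS\,d\sqrt T\Big\}.$$
*For each $T$, half of this bound holds with a suitable finite subset of the arms.*

**Remark 2.** The factors $d$, $R$ and $1/S$ are thus needed simultaneously, each to the first power. The instance does not depend on $T$, so the effect of poor conditioning persists at every horizon. The finite-arm version lies within the setting of Appel and Kosoy (2025).

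An adversary that changes its behavior over time can also force the logarithm.

**Theorem 6.** *For all $d\ge2$ and $T\ge d^3$, there is a $(3,1/3)$-conditioned instance with $m=1$ and finitely many arms, outcomes and hypotheses on which every algorithm has worst-case expected regret at least $d\sqrt{T\log T}/1250$.*

**Remark 3.** For fixed $R\ge3$ and $S\le1/3$, and for $T\ge d^3$, the minimax regret over $(R,S)$-conditioned instances is therefore $\Theta(d\sqrt{T\log T})$.

### 5.3 Summary of Main Results

Table 1 compares the bounds for finite outcome sets. Each entry is capped at order $T$.

**Table 1: Summary of regret bounds**

| Result | Regret |
|---|---|
| Kosoy (2024) | $\tilde O\big((R/S)\,d^2\sqrt{mT}\big)$ |
| Appel and Kosoy (2025) | $\tilde O\big((R/S)\,d\sqrt{mT}\big)$ |
| $\mathsf{MaxMinIV}$ (Corollary 4.1) | $O\big((R/S)\,d\sqrt{T\log T}\big)$ |
| Any algorithm (Theorem 5) | $\Omega\big((R/S)\,d\sqrt T\big)$ |
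| Any algorithm (Theorem 6) | $\Omega\big(d\sqrt{T\log T}\big)$ |

## 6 Conclusion

Treating the outcome as a context revealed after arm selection reduces all the constraints of an imprecise linear bandit to one residual per round. Together with our lower bounds, this shows that the minimax regret is $\min\{T,(R/S)d\sqrt T\}$ up to a factor $O(\sqrt{\log T})$, for all $d\ge8$, $R\ge1$ and $S\le1/4$. We have not determined the exact logarithmic factor when $R/S$ grows, or the dependence on $R/S$ when $d<8$.

## References

- Appel, A.; and Kosoy, V. 2025. Regret Bounds for Robust Online Decision Making. arXiv:2504.06820.
- Aras, E.; Lee, K.-Y.; Pananjady, A.; and Courtade, T. 2019. A Family of Bayesian Cramér–Rao Bounds, and Consequences for Log-Concave Priors. *ISIT*.
- Bartlett, P.; Dani, V.; Hayes, T.; Kakade, S.; Rakhlin, A.; and Tewari, A. 2008. High-Probability Regret Bounds for Bandit Online Linear Optimization. *COLT*.
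- Dani, V.; Hayes, T.; and Kakade, S. 2008. Stochastic Linear Optimization under Bandit Feedback. *COLT*.
- Guo, Y.; Xu, Z.; and Murphy, S. 2024. Online Learning in Bandits with Predicted Context. *AISTATS*. arXiv:2307.13916.
- Ito, S.; Luo, H.; Maiti, A.; Tsuchiya, T.; and Wu, Y. 2026. Adversarial Learning in Games with Bandit Feedback: Logarithmic Pure-Strategy Maximin Regret. arXiv:2602.06348.
- Kosoy, V. 2024. Imprecise Multi-Armed Bandits. arXiv:2405.05673.
- Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly Minimax-Optimal Regret for Linearly Parameterized Bandits. *COLT*.
- Mueller, C.; and Weissler, F. 1982. Hypercontractivity for the Heat Semigroup for Ultraspherical Polynomials and on the $n$-Sphere. *Journal of Functional Analysis* 48.
- O'Donoghue, B.; Lattimore, T.; and Osband, I. 2021. Matrix Games with Bandit Feedback. *UAI*.
- Yang, J.; and Ren, S. 2021. Robust Bandit Learning with Imperfect Context. *AAAI*. arXiv:2102.05018.
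- Zhang, T. 2022. Feel-Good Thompson Sampling for Contextual Bandits and Reinforcement Learning. *SIAM Journal on Mathematics of Data Science* 4.
- Zhang, Y. 2026. Polylogarithmic Nash Regret in Matrix Games with Bandit Feedback. arXiv:2609.34812.

## A Proofs Related to $\mathsf{MaxMinIV}$

### A.1 Proof of Lemma 1

Fix $a$ and $\theta$, and write $Fy=F(a,\theta,y)$ and $K=K_\theta(a)$. Let $y\in\mathcal D$. By the definition of the norm on $\mathbb R^m$, there is $y'\in\mathcal Y$ with $Fy'=Fy$ and $\|y'\|\le\|Fy\|$.

Take any $y_0\in K$ and set $p=y-y'+\omega(y')y_0$. Then $Fp=0$ and $\omega(p)=1$. Since $|\omega(y')|\le\|y'\|$, we also have $\|p-y\|\le2\|Fy\|$. Definition 1 now gives
$$\mathrm{dist}(y,K)\le\|p-y\|+\mathrm{dist}(p,\mathcal D)/S\le(1+1/S)\|p-y\|\le L\|Fy\|.$$
Because $r$ is $1$-Lipschitz, $v_\theta(a)\le r(a,y)+L\|Fy\|$. Equality holds at a minimizer of $r(a,\cdot)$ in $K$. Therefore
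$$v_\theta(a)=\min_{y\in\mathcal D}\ \max_{\|\lambda\|_*\le L}\big[r(a,y)+\lambda(Fy)\big].$$
This expression is continuous in $a$. The bracket is continuous, convex in $y$ and linear in $\lambda$, and both domains are compact and convex. The minimax theorem gives Eqn. (1).

Finally, let $\lambda$ attain Eqn. (1), and let $y\in K_{\theta'}(a)$ attain $v_{\theta'}(a)$. Then
$$v_\theta(a)\le r(a,y)+\lambda\big(F(a,\theta-\theta',y)\big)\le v_{\theta'}(a)+L\|\theta-\theta'\|.$$
Exchanging $\theta$ and $\theta'$ completes the proof. ∎

### A.2 Proof of Lemma 2

All weights are positive, so $\theta_t$ lies in the range of $\Sigma_t$. For $\theta\sim p_t$, it follows that
$$\mathbb E[w_t(\theta)\theta]=\eta\Sigma_t\Sigma_t^+\theta_t=\eta\theta_t,\qquad \mathbb E[w_t(\theta)^2]=\eta^2\ell_t(\theta_t),\qquad \mathbb E[\ell_t(\theta)]=\mathrm{rank}\,\Sigma_t\le d.$$
The last relation proves the first claim. Since $\xi_t$ is linear, the first relation gives $\mathbb E[w_t(\theta)\xi_t(\theta)]=\eta\xi_t(\theta_t)$. Hence
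$$Z_t=\mathbb E[M_t(\theta)]\le1-\eta\xi_t(\theta_t)+\eta^2\ell_t(\theta_t)+2\eta^2d.$$
The second claim follows from $\log Z_t\le Z_t-1$. ∎

### A.3 Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given everything before $y_t$ is drawn. Abbreviate
$$w=w_t(\theta^\circ),\qquad \xi=\xi_t(\theta^\circ),\qquad B_t=1+2\eta^2\ell_t(\theta^\circ),\qquad A=B_t+w^2.$$
Then $M_t(\theta^\circ)=A-w\xi$, and only $\xi$ depends on $y_t$. Since $F(a_t,\theta^*,\mathbb E_ty_t)=0$,
$$|\mathbb E_t\xi|=\big|\lambda_t\big(F(a_t,\theta^\circ-\theta^*,\mathbb E_ty_t)\big)\big|/\kappa\le\rho.$$

We have $A\ge1+w^2\ge2|w|$. The function $\xi\mapsto1/(A-w\xi)$ is thus convex on $[-1,1]$ and lies below its chord $(A+w\xi)/(A^2-w^2)$. Also, $A\ge1$ implies $A^2-w^2\ge A(A-w^2)=AB_t$. Therefore
$$\mathbb E_t\frac{B_t}{M_t(\theta^\circ)}\le\frac{A+|w|\rho}{A}\le e^{\rho/2}.$$
Iterating gives $\mathbb E\prod_tB_t/M_t(\theta^\circ)\le e^{\rho T/2}$. By Markov's inequality, with probability at least $1-\delta$,
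$$\sum_t\log B_t\le\sum_t\log M_t(\theta^\circ)+\frac{\rho T}2+\log\frac1\delta.$$
Finally, $1\ge p_{T+1}(\theta^\circ)=N^{-1}\prod_tM_t(\theta^\circ)/Z_t$. Thus $\sum_t\log M_t(\theta^\circ)\le\log N+\sum_t\log Z_t$, which proves the lemma. ∎

### A.4 Proof of Theorem 4

We prove the bound $2\kappa\sqrt{2dT\Gamma}$, which is at most $12(R/S)\sqrt{dT\Gamma}$. Since $\mathrm{Reg}_T\le T$, we may assume that this bound is less than $T$. As $\kappa\ge4$, we then have $\eta^2d\le1/256$ and $\eta\le1/16$.

Fix $\theta^\circ$ as in Lemma 3. Let $J_t=v_{\theta_t}(a_t)-\kappa\eta\ell_t(\theta_t)$ be the maximum in Step 1. Comparing with $\theta^\circ$ gives $J_t\ge V_t(\theta^\circ)-\kappa\eta\ell_t(\theta^\circ)$. Comparing with a hypothesis of leverage at most $d$ gives $J_t\ge-\kappa\eta d$. Since $V_t\le1$ and $\eta/\kappa+\eta^2d\le1$,
$$\frac\eta\kappa\big[V_t(\theta^\circ)-J_t\big]\le\min\{\eta^2\ell_t(\theta^\circ),1\}\le\log\big(1+2\eta^2\ell_t(\theta^\circ)\big).\tag{4}$$
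The last step uses $\min\{x,1\}\le\log(1+2x)$ for $x\ge0$.

By Eqn. (2) and Lemma 2,
$$\frac\eta\kappa\big[J_t-r(a_t,y_t)\big]\le\eta\xi_t(\theta_t)-\eta^2\ell_t(\theta_t)\le-\log Z_t+2\eta^2d.\tag{5}$$
Add Eqns. (4) and (5), sum over $t$, and apply Lemma 3. With probability at least $1-\delta$,
$$\sum_t\big[V_t(\theta^\circ)-r(a_t,y_t)\big]\le\frac\kappa\eta\Big(\log\frac N\delta+\frac{\rho T}2\Big)+2\kappa\eta dT.$$
By Lemma 1, $V_t(\theta^*)-V_t(\theta^\circ)\le\kappa\rho\le\kappa\rho/(2\eta)$. Hence
$$\mathrm{Reg}_T\le\kappa\Gamma/\eta+2\kappa\eta dT=2\kappa\sqrt{2dT\Gamma}.\qquad∎$$

### A.5 Proof of Corollary 4.1

For finite $\mathcal H$, take $\mathcal H'=\mathcal H$ and $\rho=0$.

In general, take $\rho=d/T$ and let $\mathcal H'$ be a maximal $\rho R$-separated subset of $\mathcal H$. The set $\mathcal H$ lies in a ball of radius $R$. Comparing volumes modulo the kernel of the seminorm gives $N\le(1+2T/d)^d$. With $\delta=1/T$, we get $\Gamma=O(d\log T)$. The failure event adds at most $1$ to the expected regret. ∎

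## B Proofs Related to the Lower Bounds

Both proofs average over a prior on hypotheses. By conditioning on the algorithm's random seed, we may assume that it is deterministic. We use the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.\tag{6}$$

### B.1 Condition Numbers with One Constraint

**Lemma 7.** *Suppose that $m=1$ and the outcome set is finite. Regard $g=F(a,\theta,\cdot)$ as a vector indexed by outcomes. Suppose that for all $a\in\mathcal A$ and $\theta\in\mathcal H$, the numbers $\alpha=-\min g$ and $\beta=\max g$ are positive and satisfy*
$$2+\max\{\alpha/\beta,\beta/\alpha\}\le1/S.$$
*If also $\sup_{a,\theta}\|g\|_\infty\le R\inf_{a,\theta}\|g\|_\infty$, then the instance is $(R,S)$-conditioned.*

*Proof.* Each $g$ takes both signs, so it is onto and $K_\theta(a)$ is nonempty. The norm on $\mathbb R$ is $\|w\|=|w|/\inf\|g\|_\infty$, which gives $\|\theta\|\le R$.

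Let $p$ have coordinate sum $1$ and satisfy $g\cdot p=0$. Let $q$ be a nearest point of the simplex, and put $e=\|p-q\|_1$. The coordinates of $q-p$ sum to zero, so $|g\cdot q|\le e(\alpha+\beta)/2$.

Mix $q$ with a vertex at which $g$ takes its extreme value of the opposite sign. A weight of at most $|g\cdot q|/\min\{\alpha,\beta\}$ suffices to reach $K_\theta(a)$, and the mixture moves $q$ by at most twice this weight. Therefore
$$\mathrm{dist}(p,K_\theta(a))\le e\Big(1+\frac{\alpha+\beta}{\min\{\alpha,\beta\}}\Big)\le\frac eS.\qquad∎$$

### B.2 Proof of Theorem 5

**The instance.** Set $n=d-1\ge7$, $k=R/(16S)\ge1/4$ and $M=1/(4S)\ge1$. Arms are unit vectors $a\in\mathbb R^n$. Hypotheses are the vectors $(1,u)$ with $u$ a unit vector.

The outcomes are the four pairs $(b,s)\in\{0,1\}\times\{\pm1\}$, with reward $b$, and a symbol $\bot$, with reward $1$. Define
$$F\big(a,(z_0,z),(b,s)\big)=(\tfrac12-b)z_0-ks\,(z_0-\langle a,z\rangle),\qquad F\big(a,(z_0,z),\bot\big)=Mz_0,$$
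and extend $F$ and $r$ linearly.

Write $c=\langle a,u\rangle$. In the notation of Lemma 7, $\alpha=\frac12+k(1-c)$ and $\beta=\max\{\alpha,M\}$. Thus $1\le\beta/\alpha\le2M$, and $2+2M\le1/S$. Since $\frac12+2k\le RM$, we also have $M\le\|g\|_\infty\le RM$. The instance is therefore $(R,S)$-conditioned.

At every outcome, $r+F\ge\frac12-k(1-c)$. Hence
$$v_{(1,u)}(a)\ge\tfrac12-k(1-c),\tag{7}$$
and the best arm guarantees at least $1/2$.

**The adversary.** Let
$$\gamma=\min\Big\{\frac1{16k},\ \frac n{2^{10}\sqrt T}\Big\}\le\frac14,\qquad\varepsilon=k\gamma\le\frac1{16}.$$
The adversary never produces $\bot$. It draws $b$ and $s$ independently with
$$P_u:\qquad\mathbb E\,s=\min\Big\{\frac\gamma{1-c},\frac12\Big\},\qquad\mathbb E\,b=\frac12-\min\Big\{\varepsilon,\frac{k(1-c)}2\Big\},$$
where $\gamma/0=\infty$. This satisfies Eqn. (3) and depends only on the current arm.

We compare $P_u$ with a reference process, which need not be admissible:
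$$Q_u:\qquad\mathbb E\,s=\frac\gamma{1-\min\{c,1/2\}},\qquad\mathbb E\,b=\frac12-\varepsilon.$$
Let $u$ be uniform on the sphere, and let $X$ be the sequence of outcomes. Write $P$ and $Q$ for the two joint laws of $(u,X)$. With $c_t=\langle a_t,u\rangle$, define
$$D_t=\frac{\gamma^2}{(1-c_t)^2}\,\mathbf 1\{c_t>\tfrac12\},\qquad G=\Big\{\sum_{t=1}^TD_t\le\frac1{64}\Big\}.$$
We show in three steps that $P(G)\ge1/2$.

**Step 1: the reference process reveals little.** The log-Sobolev inequality for the uniform measure on the unit sphere of $\mathbb R^n$ (Mueller and Weissler 1982) states that every positive Lipschitz function $q$ satisfies
$$\mathbb E[q\log q]-\mathbb E[q]\log\mathbb E[q]\le\frac1{2(n-1)}\,\mathbb E\frac{|\nabla q|^2}q.$$
Apply it to $u\mapsto Q_u(X=x)$ and sum over the finitely many sequences $x$ of pairs $(b,s)$. The mutual information $I$ between $u$ and $X$ under $Q$ then satisfies
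$$I\le\frac1{2(n-1)}\,\mathbb E_Q\big|\nabla_u\log Q_u(X)\big|^2.$$

Let $\mu_t(u)$ be the conditional mean of $s_t$ under $Q_u$. It is $4\gamma$-Lipschitz in $u$ and lies in $[0,1/2]$. For almost every $u$,
$$\nabla_u\log Q_u(X)=\sum_t\frac{s_t\nabla\mu_t}{1+s_t\mu_t}.$$
The summands are martingale differences with conditional second moments $|\nabla\mu_t|^2/(1-\mu_t^2)\le64\gamma^2/3$. Since $\gamma^2T\le2^{-20}n^2$,
$$I\le\frac{32\gamma^2T}{3(n-1)}\le\frac n{64}.$$

**Step 2: $G$ is likely under $Q$.** For a fixed arm, $c$ has density $C_n(1-c^2)^{(n-3)/2}$, where $C_n\le\sqrt{n/(2\pi)}$. For $n\ge7$,
$$\mathbb E\frac{\mathbf 1\{c>1/2\}}{(1-c)^2}=C_n\int_{1/2}^1(1+c)^2(1-c^2)^{\frac{n-7}2}\,dc\le2C_n\Big(\frac34\Big)^{\frac{n-7}2}\le7e^{-n/8}.$$
Let $Q^\otimes$ be the product of the marginals of $u$ and $X$ under $Q$. Under $Q^\otimes$, the arms are independent of $u$. Markov's inequality and the bound $n^2e^{-n/16}\le139$ give
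$$Q^\otimes(G^c)\le448\,\gamma^2Te^{-n/8}\le e^{-n/16}/16.$$
Data processing for the event $G^c$ gives $Q(G^c)\log(1/Q^\otimes(G^c))\le I+\log2$. Therefore
$$Q(G^c)\le\frac{n/64+\log2}{n/16+4\log2}=\frac14.$$

**Step 3: transfer to $P$.** We claim that the conditional divergence $\mathrm{KL}(Q_u\|P_u)$ in round $t$ is at most $2D_t$.

- If $c_t\le1/2$, the two laws coincide.
- Otherwise, the signal contributes at most $\frac43D_t$ by Eqn. (6).
- The reward laws differ only when $1-c_t<2\gamma$. In that case $D_t>1/4$, and the reward contributes at most $\varepsilon^2/(\frac14-\varepsilon^2)\le\frac1{63}\le\frac4{63}D_t$.

Given $u$, the value of $D_t$ is determined before outcome $t$ is drawn. Let $P'_u$ follow $P_u$ in each round $t$ with $\sum_{\tau\le t}D_\tau\le1/64$, and follow $Q_u$ in the remaining rounds. Then $P'_u(G)=P_u(G)$ and $\mathrm{KL}(Q_u\|P'_u)\le1/32$. Pinsker's inequality gives $P(G)\ge\frac34-\frac18\ge\frac12$.

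**The regret.** Under $P$, the conditional mean reward never exceeds $1/2$. It equals $1/2-\varepsilon$ whenever $D_t\le1/4$, and hence in every round on $G$. The expected total reward is thus at most $T/2-\varepsilon T/2$. By Eqn. (7), some $u$ has expected regret at least
$$\frac{\varepsilon T}2=\min\Big\{\frac T{32},\ \frac{R\,n\sqrt T}{2^{15}S}\Big\}\ge2^{-16}\min\Big\{T,\ \frac RS\,d\sqrt T\Big\}.$$

For the last claim, keep a finite set of arms such that every $u$ has an arm with $k(1-c)\le\varepsilon/4$. Lemma 7 and the bound on total reward still apply. By Eqn. (7), the benchmark is at least $1/2-\varepsilon/4$ per round, so the expected regret is at least $\varepsilon T/4$. ∎

### B.3 Proof of Theorem 6

**The instance.** Set
$$n=d-1,\qquad J=\Big\lceil\frac{\log T}{12}\Big\rceil,\qquad\varepsilon=\frac n{90}\sqrt{\frac JT}.$$
We have $n\le T^{1/3}$ and $\sqrt J\,3^J\le e^{2J}\le e^2T^{1/6}$. Hence $\varepsilon3^J\le e^2/90$, which implies $2\varepsilon3^J\le1$ and $\varepsilon\le1/16$.

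Let $U$ consist of the vectors $u\in\mathbb R^n$ with coordinates $u_i=\sum_{j=1}^J3^{-j}x_{ji}$, where $x_{ji}\in\{\pm1\}$. Arms are the elements of $U$, and hypotheses are $(1,u)$ with $u\in U$. An outcome is a pair $(b,h)\in\{0,1\}\times\{\pm e_1,\dots,\pm e_n\}$, with reward $b$. Define
$$F\big(a,(z_0,z),(b,h)\big)=(\tfrac12-b)z_0-\langle h,z-z_0a\rangle.$$
Here $\alpha=\beta=\frac12+\|u-a\|_\infty\in[\frac12,\frac32]$. By Lemma 7, the instance is $(3,1/3)$-conditioned. Arm $u$ guarantees reward $1/2$.

**The adversary.** Split the rounds into $J$ consecutive phases, each of length at most $2T/J$. Write
$$\bar u^j_i=\sum_{l<j}3^{-l}x_{li},\qquad\Delta^j_i=u_i-\bar u^j_i,\qquad|\Delta^j_i|\le\tfrac32\,3^{-j}.$$
Every arm satisfies $|a_i-\bar u^j_i|\ge3^{-j}/2$. Indeed, if its first $j-1$ digits agree with those of $u_i$, the distance is at least $3^{-j}-\sum_{l>j}3^{-l}$. If the first disagreement is at a position $l<j$, the distance is at least $3^{-l}$.

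For round $t$ in phase $j$, set $\psi_{t,i}=1/(a_{t,i}-\bar u^j_i)$, so that $|\psi_{t,i}|\le2\cdot3^j$. The adversary draws $h$ and $b$ independently with
$$\mathbb E\,h=-\frac\varepsilon n\,\psi_t,\qquad\mathbb E\,b=\frac12-\varepsilon+\frac\varepsilon n\sum_i\psi_{t,i}\Delta^j_i.\tag{8}$$
The first mean has $\ell_1$ norm at most $1$, so it is attainable. We take the law of $h$ to be a fixed function of this mean. The second mean lies in $[1/4,3/4]$, because $|\psi_{t,i}\Delta^j_i|\le3$. The identity $\psi_{t,i}(u_i-a_{t,i})=\psi_{t,i}\Delta^j_i-1$ shows that the constraint holds.

**The regret.** Draw the digits uniformly and fix $(j,i)$. Pair each $u$ with the vector $\tilde u$ obtained by negating $x_{li}$ for all $l\ge j$. This operation negates $\Delta^j_i$.

In any phase $l\le j$, the vector $\psi_t$ and the law of $h$ are the same functions of the history under $u$ and $\tilde u$. The means of $b$ differ by at most $6(\varepsilon/n)3^{l-j}$. By Eqn. (6), the divergence between the two histories through phase $j$ is at most
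$$\frac{2T}J\cdot\frac{16}3\cdot\frac{36\varepsilon^2}{n^2}\sum_{l\le j}9^{l-j}\le\frac{432\,T\varepsilon^2}{Jn^2}=\frac{432}{8100}.$$
Their total variation distance is therefore at most $1/6$. For $t$ in phase $j$, the average of $\psi_{t,i}\Delta^j_i$ over the pair is
$$\tfrac12\Delta^j_i\big(\mathbb E_u\psi_{t,i}-\mathbb E_{\tilde u}\psi_{t,i}\big)\le\tfrac12\cdot\tfrac32\,3^{-j}\cdot4\cdot3^j\cdot\tfrac16=\tfrac12.$$
By Eqn. (8), the expected reward in every round, averaged over $u$, is at most $1/2-\varepsilon/2$. Some hypothesis thus has expected regret at least
$$\frac{\varepsilon T}2=\frac{n\sqrt{JT}}{180}\ge\frac{d\sqrt{T\log T}}{1250}.\qquad∎$$
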